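\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Consensus for large Hegselmann-Krause systems with attractive-lacking interaction and unbounded order-preserving time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the all-to-all Hegselmann-Krause model with a positive, bounded, locally Lipschitz influence function. All agents share a weight $\alpha(t)\ge0$ and a transmission delay $\tau(t)$ such that $t-\tau(t)$ is nondecreasing and tends to infinity. We prove that $\int_0^\infty\alpha=\infty$ implies consensus, with no growth restriction on $\alpha$ or $\tau$, once the number $N$ of agents exceeds a threshold that depends only on the influence function and on a bound for the initial opinions. The opinions themselves need not converge. For the continuum model, this condition is necessary and sufficient for all compactly supported solutions to reach consensus. For a constant delay, a persistently exciting weight with values in $[0,1]$ and large $N$, the diameter decays at a rate of order $\min\{1,\tau^{-1}\ln N\}$ after a waiting time of order $1+\tau$. In the continuum model the rate does not depend on the delay. Examples show that these orders are optimal, and that neither the threshold on $N$ nor the monotonicity of $t-\tau(t)$ can be dropped.
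\end{abstract}

\section{Introduction}

The model of Hegselmann and Krause \cite{HK} describes a group whose members keep moving their opinions towards those of the others. Together with its second-order counterpart \cite{CS}, it is a basic example of self-organization. The main question is whether the group reaches consensus, that is, whether the diameter $d(t)$ of the opinions held at time $t$ tends to zero. Two features of real communication work against this: information arrives late, and its exchange may be interrupted.

For positive influence functions, consensus was obtained for small delays in \cite{CPP}, and for bounded delays of any size in \cite{H1,H2,CPvar}; see \cite{Cartabia} for flocking. Interruptions are studied in \cite{BF,BCGR} without delay and in \cite{PC,CCP1,CCP2} with bounded delays. In particular, the recent paper \cite{CCP2} allows pair-dependent weights that decay polynomially on a rooted digraph. Unbounded delays have been considered for linear systems \cite{LLC} and in the form of a fading memory \cite{PW}.

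Our starting point is the paper \cite{CP} of Continelli and Pignotti on the system
\begin{equation}\label{model}
\frac{d}{dt}x_i(t)=\frac{\alpha(t)}{N-1}\sum_{j:j\ne i}\psi\big(x_i(t),x_j(t-\tau(t))\big)\big(x_j(t-\tau(t))-x_i(t)\big),\qquad i=1,\dots,N,
\end{equation}
where $\psi$ is neither symmetric nor monotone. They prove exponential consensus, uniformly in $N$, for a constant delay and a persistently exciting weight $\alpha\le1$. Their rate is $O(e^{-3\|\psi\|_\infty\tau})$ for large $\tau$. This leaves two questions. Which weights and delays are compatible with consensus? And how much does a long delay really slow it down?

The proofs in \cite{CP,CCP1,CCP2} contract the set of all opinions held during a whole delay interval. This cannot work in general when $\int_{t-\tau(t)}^t\alpha$ is unbounded, since the group may then oscillate forever (Remark \ref{osc}; for scalar linear equations the phenomenon goes back to de Bruijn \cite{dB}). The closest result that works with $d(t)$ alone is due to Haskovec \cite{H1}. For \emph{normalized} communication rates and $N\ge3$, he derives a Halanay inequality for $d(t)$, and hence a rate of order $1/\tau$. That argument needs all agents to have the same total communication rate, which is not the case in \eqref{model}.

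We answer both questions for large populations and for the continuum model. Let $\psi$ be positive, bounded and locally Lipschitz, and let $t-\tau(t)$ be nondecreasing and tend to infinity. Thus messages are received in the order in which they were sent.
\begin{itemize}
\item If $N$ exceeds a threshold depending only on $\psi$ and on a bound for the initial data, then $\int_0^\infty\alpha=\infty$ implies consensus, however fast $\alpha$ and $\tau$ grow (Theorem \ref{main1}). In the continuum model this condition is necessary and sufficient (Theorem \ref{main3}).
\item For a constant delay, a weight as in \cite{CP} and large $N$, the consensus time is at most linear in $\tau$, and the rate has the optimal order $\min\{1,\tau^{-1}\ln N\}$ (Theorem \ref{main2}). In the continuum model the rate is independent of $\tau$.
\end{itemize}
Both structural assumptions are needed. For each fixed $N$, there are a smooth $\psi$ and a weight with divergent integral for which consensus fails (Proposition \ref{smallN}). If messages may be reordered, it can fail in the continuum model with a Cucker-Smale kernel (Proposition \ref{reorder}). We note that our thresholds on $N$ are very large, that the particle results of \cite{CP} need only a continuous $\psi$, and that we do not treat pair-dependent weights or delays.

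The mechanism is synchronization by a common signal, in the spirit of \cite{PeC}. In a large group all agents listen to almost the same delayed population, so they contract towards each other whenever that population stays in a small set for a while. The difficulty is that a spread or oscillating past can pull the agents apart, and so produce a spread or oscillating future. To rule out such a cycle, we show that in certain extreme directions the number of oscillations cannot increase. This count is related to the discrete Lyapunov function for scalar delay equations \cite{MP}. It allows us to remove a ball of fixed radius from the set of past opinions that can cause disagreement. After finitely many removals nothing is left.

Section 2 treats arbitrary weights and unbounded delays. Section 3 gives the decay rate for a constant delay. Section 4 deals with the continuum model.

\section{The Hegselmann-Krause model with arbitrary weight and unbounded time delay}

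Let $N\ge2$ and $x_i(t)\in\R^d$. Throughout the paper, $\psi:\R^d\times\R^d\to\R$ is positive, bounded and locally Lipschitz, and $\alpha:[0,\infty)\to[0,\infty)$ is locally integrable. The delay $\tau:[0,\infty)\to[0,\infty)$ is continuous. Except in Proposition \ref{reorder}, it satisfies
\begin{itemize}
\item[(OP)] the function $h(t):=t-\tau(t)$ is nondecreasing, and $h(t)\to\infty$ as $t\to\infty$.
\end{itemize}
The initial data are continuous on $[h(0),0]$, and for some $M>0$
\begin{equation}\label{init}
|x_i(s)|\le M,\qquad s\in[h(0),0],\quad i=1,\dots,N.
\end{equation}
Solutions are locally absolutely continuous on $[0,\infty)$ and satisfy \eqref{model} almost everywhere. We set
$$d(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad A(s,t):=\int_s^t\alpha(\sigma)\,d\sigma .$$

\begin{defn}
A solution \emph{converges to consensus} if $\lim_{t\to\infty}d(t)=0$.
\end{defn}

\begin{thm}\label{main1}
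There is $N_0$, depending only on $\psi$ and $M$, with the following property. If $N\ge N_0$, the delay satisfies {\rm(OP)} and
\begin{equation}\label{div}
\int_0^\infty\alpha(t)\,dt=\infty,
\end{equation}
then every solution of \eqref{model}, \eqref{init} converges to consensus.

Conversely, if \eqref{div} fails, then for all large $N$ (depending also on $\alpha$) some solution of \eqref{model}, \eqref{init} does not converge to consensus.
\end{thm}

\subsection{Proof of Theorem \ref{main1}}

Let $\Omega:=\{|x|\le M\}$, $D:=2M$, $K:=\|\psi\|_\infty$ and $\psi_0:=\min_{\Omega\times\Omega}\psi$. Let $L\ge\psi_0/D$ be a Lipschitz constant of $\psi$ on $\Omega\times\Omega$. On that set, $\psi(x,y)(y-x)$ is Lipschitz in each variable with constant $\Lambda:=K+LD$.

Let $S(t):=\{x_i(t)\}_i$, and let $\nu^i_t$ be the empirical measure of the opinions $x_j(h(t))$, $j\ne i$. With $\varepsilon:=1/(N-1)$ and $d_1$ the $1$-Wasserstein distance, we have
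\begin{equation}\label{abs}
\dot x_i=\alpha\int\psi(x_i,y)(y-x_i)\,d\nu^i_t(y),\qquad \supp\nu^i_t\subset S(h(t)),\qquad d_1(\nu^i_t,\nu^j_t)\le\varepsilon\, d(h(t)).
\end{equation}
The proofs of Theorems \ref{main1} and \ref{main2} use only \eqref{abs} and the compactness of $S(t)$. They will therefore also apply to the continuum model.

\begin{lem}\label{convex}
All opinions stay in the closed convex hull of the initial ones, and hence in $\Omega$. If a closed convex set $\mathcal C$ contains $S(h(\sigma))$ for all $\sigma\in(s,t)$, then
$$\dist(x_i(t),\mathcal C)\le e^{-\psi_0A(s,t)}\dist(x_i(s),\mathcal C)\qquad\text{for all } i.$$
\end{lem}

\begin{proof}
We can write $\dot x_i=k_i(y_i-x_i)$, where $k_i=\alpha\int\psi(x_i,y)\,d\nu_t^i\le K\alpha$ and $y_i(t)$ lies in the convex hull of $S(h(t))$. Thus $x_i(t)$ is the convex combination
\begin{equation}\label{duh}
x_i(t)=e^{-\int_s^tk_i}x_i(s)+\int_s^tP(\sigma)y_i(\sigma)\,d\sigma,\qquad P(\sigma):=k_i(\sigma)e^{-\int_\sigma^tk_i}.
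\end{equation}
The distance from a convex set is a convex function. So the largest distance $f(t)$ from the initial hull reached up to time $t$ satisfies $f(t)\le K\int_0^t\alpha f$, and $f=0$. It follows that $k_i\ge\psi_0\alpha$, and \eqref{duh} gives the second claim.
\end{proof}

In particular $|\dot x_i|\le KD\alpha$, so $S(t)$ depends continuously on $t$. The mean distance of agent $i$ from the opinions it receives is
$$g_i(t):=\int|y-x_i(t)|\,d\nu^i_t(y)\le D.$$
The next lemma shows that the whole group contracts if $g_i$ is small for a single agent.

\begin{lem}\label{sync}
Let $0\le s\le t$ and $R=A(s,t)$. For every $i$,
$$d(t)\le2\exp\Big(-\psi_0R+L\int_s^t\alpha g_i\Big)d(s)+2\varepsilon\Lambda Re^{LDR}\sup_{\sigma\in[s,t]}d(h(\sigma)).$$
\end{lem}

\begin{proof}
For every $j$, the difference $\dot x_j-\dot x_i$ equals $\alpha$ times
$$-(x_j-x_i)\!\int\!\psi(x_j,y)\,d\nu^i_t+\!\int\!\big(\psi(x_j,y)-\psi(x_i,y)\big)(y-x_i)\,d\nu^i_t+\!\int\!\psi(x_j,y)(y-x_j)\,d(\nu^j_t-\nu^i_t).$$
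Hence
$$\frac{d}{dt}|x_j-x_i|\le\alpha(-\psi_0+Lg_i)|x_j-x_i|+\alpha\varepsilon\Lambda\, d(h(t)).$$
We conclude by Gronwall's inequality and $d(t)\le2\sup_j|x_j(t)-x_i(t)|$.
\end{proof}

\begin{lem}\label{gap}
Let $0\le s\le t$ and $X:=\bigcup_{s<\sigma<t}S(h(\sigma))$.
\begin{itemize}
\item[(a)] For every $i$, $\int_s^t\alpha g_i\le A(s,t)\diam X+D/\psi_0$.
\item[(b)] If $X$ and $x_i(s)$ lie in the closed ball with center $z$ and radius $b$, then $w:=b^2-|x_i-z|^2$ satisfies
$$w(s)+\psi_0\int_s^t\alpha g_i^2\le e^{KA(s,t)}w(t).$$
\end{itemize}
\end{lem}

\begin{proof}
Lemma \ref{convex}, applied to the closed convex hull of $X$, gives $g_i(\sigma)\le\diam X+De^{-\psi_0A(s,\sigma)}$. This proves (a). In (b), the same lemma gives $w\ge0$ on $[s,t]$. Therefore
$$\dot w=\alpha\int\psi(x_i,y)\big(b^2-|y-z|^2-w+|y-x_i|^2\big)\,d\nu^i_t\ge-K\alpha w+\psi_0\alpha g_i^2,$$
and it remains to integrate.
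\end{proof}

We now fix some constants, which depend only on $\psi$ and $M$:
$$\rho:=\frac{\psi_0}{2L},\qquad \lambda:=\frac{8LD}{\psi_0},\qquad \delta:=\min\Big\{\frac{\rho^2}{32D},\frac{\rho}{14\sqrt d}\Big\},\qquad\kappa:=\frac\delta D,$$
$$R_0:=\frac4{\psi_0}\ln\frac4\kappa,\qquad\eta:=\min\Big\{\frac\delta2,\frac{\psi_0\rho^2R_0}{6De^{KR_0}}\Big\},\qquad R_1:=R_0+\frac1{\psi_0}\ln\frac D\eta .$$
Note that $\lambda\ge8$, $\kappa<1/2$ and $\psi_0R_0\ge1$. The \emph{rank} of a compact set $Z\subset\Omega$ is the largest number of its points with mutual distances at least $\eta$. Removing an open ball $B(p,\eta)$ with $p\in Z$ lowers the rank. Let $r_0$ be the rank of $\Omega$, and let $\bar R:=\lambda^{r_0}R_1$. We choose $N_0$ so that $N\ge N_0$ implies
\begin{equation}\label{eps}
4\varepsilon\Lambda\lambda\bar R\,e^{LD\lambda\bar R}\le\kappa .
\end{equation}

Assume \eqref{div} and \eqref{eps}. For large $t$, the set
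$$W(t,R):=\{s\in[0,t]:A(s,t)\le R\}$$
is a compact interval on which $\alpha$ has integral $R$. Its left endpoint tends to infinity with $t$. Let $d_*\in(0,D]$ be an upper bound for $d(\cdot)$ on some half-line. We only consider times $t$ so large that $W(t,\lambda\bar R)$ and its image under $h$ lie in this half-line.

\begin{defn}
A time $t$ is \emph{bad} if $d(t)>\kappa d_*$. It is \emph{$(Z,R)$-fed} if $S(h(s))\subset Z$ for all $s\in W(t,R)$.
\end{defn}

If $t$ is not bad, then $d(t)\le\delta$. By Lemma \ref{sync} and \eqref{eps}, for $R_0\le R\le\lambda\bar R$ and any $i$,
\begin{equation}\label{crit}
L\int_{W(t,R)}\alpha g_i\le\tfrac34\psi_0R\quad\Longrightarrow\quad t\text{ is not bad.}
\end{equation}

Next we define the oscillations that we are going to count.

\begin{defn}
Let $u(x)=\langle x,v\rangle+u_0$ with $|v|=1$, and let $\bar u(t):=\max_{S(t)}u$. A time $t$ is \emph{high} if $\bar u(t)>0$, and \emph{low} if $\min_{S(t)}u<-3\delta$. We call $u$ \emph{admissible} on a set of times if $d(t)\le\delta$ at each high time of that set.

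Let $u$ be admissible on a closed interval $J$. Two high times of $J$ are equivalent if no low time lies between them. A \emph{lane} of $J$ is the smallest closed interval containing an equivalence class. Its \emph{height} is the supremum of $\bar u$ on it. If $u$ is also admissible on $J'$, a lane $I'$ of $J'$ is a \emph{parent} of a lane $I$ of $J$ if $h(I)\cap I'$ contains a high time.
\end{defn}

Being high and being low are open conditions. At a high time of $J$ we have $u>-\delta$ on $S(t)$. So the integral of $\alpha$ between a high and a low time of $J$ is at least $2\delta/(KD)$. Consequently, lanes contain no low time, two lanes are separated by a low time, and a bounded interval meets finitely many lanes. The left endpoint of a lane can be high only if it is the left endpoint of $J$. Finally, Lemma \ref{convex} applied to half-spaces shows that, for $s<t$,
\begin{equation}\label{cause}
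\text{if $t$ is low and $s$ is not, then $h(\sigma)$ is low for some $\sigma\in(s,t)$.}
\end{equation}

\begin{lem}\label{order}
If a lane $I_1$ of $J$ precedes a lane $I_2$ of $J$, then each parent of $I_1$ in $J'$ strictly precedes each parent of $I_2$. If $I$ is a compact lane whose left endpoint is not high, and $h(I)\subset J'$, then $I$ has a parent of strictly greater height.
\end{lem}

\begin{proof}
By \eqref{cause}, $h(\sigma)$ is low for some $\sigma$ between $I_1$ and $I_2$. Since $h$ is nondecreasing, $h(\sigma)$ separates the parents. For the second claim, apply $u$ to \eqref{duh} with $s=\min I$. The first term is nonpositive, and $\int_s^tP<1$.
\end{proof}

Admissible functions come from the following lemma. If $p,p'\in Z$ and $|p-p'|=\diam Z>\rho$, we set
$$u_p(x):=\Big\langle x-p,\frac{p-p'}{|p-p'|}\Big\rangle+2\eta,$$
and we define $u_{p'}$ by exchanging $p$ and $p'$. Then
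\begin{equation}\label{sum}
u_p>\eta\ \text{ on }B(p,\eta),\qquad u_p+u_{p'}=4\eta-\diam Z<-12\delta .
\end{equation}

\begin{lem}\label{cap}
Let $Z\subset\Omega$ be compact, let $R_1\le R\le\bar R/\lambda$, and let $t$ be bad and $(Z,\lambda R)$-fed. Then $\diam Z>\rho$. Moreover, with respect to $u_p$:
\begin{itemize}
\item[(a)] $t$ is not high;
\item[(b)] $h(s')$ is low for some $s'\in W(t,\lambda R)\setminus W(t,R)$.
\end{itemize}
In particular, $u_p$ is admissible on any set whose bad times are all $(Z,\lambda R)$-fed.
\end{lem}

\begin{proof}
Let $X\subset Z$ be the union of the sets $S(h(s))$ for $s\in W(t,\lambda R)\setminus W(t,R)$. If $\diam X\le\rho$, Lemma \ref{gap}(a) gives
$$L\int_{W(t,\lambda R)}\alpha g_i\le L\rho\lambda R+\frac{LD}{\psi_0}+LDR\le\frac34\psi_0\lambda R,$$
contrary to \eqref{crit}. So $\Delta:=\diam Z\ge\diam X>\rho$.

Let $v=(p-p')/\Delta$. If (b) fails, each $x\in X$ satisfies $\langle x-p,v\rangle\ge-4\delta$. Since $|x-p'|\le\Delta$, we get
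$$|x-p|^2\le-2\Delta\langle x-p,v\rangle\le8D\delta\le\rho^2/4 .$$
This contradicts $\diam X>\rho$.

Suppose now that $u_p(x_i(t))>0$ for some $i$. Then $|x_i(t)-p'|>\Delta-2\eta$. The set $Z$ lies in the closed ball with center $p'$ and radius $\Delta$. By Lemma \ref{convex} and the choice of $R_1$, we have $|x_i-p'|\le\Delta+\eta$ on $W(t,R_0)$. Lemma \ref{gap}(b) applies there with $z=p'$, $b=\Delta+\eta$ and $w(t)\le6D\eta$. It gives $\int_{W(t,R_0)}\alpha g_i^2\le\rho^2R_0$. By the Cauchy-Schwarz inequality, $L\int_{W(t,R_0)}\alpha g_i\le\psi_0R_0/2$. This again contradicts \eqref{crit}.
\end{proof}

We shall cut the time axis into sequences of intervals, in which each interval essentially listens only to the preceding one. In the rest of this subsection, statements involving $n$ are meant for all large $n$ unless we say otherwise.

\begin{defn}
A sequence $a_n\to\infty$ is a \emph{left wall} if $h(a_{n+1})\ge a_n$, no time $t\ge a_n$ with $A(a_n,t)\le\bar R$ is bad, and $\dist(q,S(a_n))\to0$ for some point $q$.

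A sequence $b_n\to\infty$ is a \emph{right wall} if the intervals
$$\Theta_{n+1}:=\{b_{n+1}\}\cup\{t\le b_{n+1}:h(t)>b_n\}$$
contain no bad time, and $\sup_{t\in\Theta_n}\dist(q,S(t))\to0$ for some point $q$.

In both cases $q$ is called a \emph{value} of the wall. A \emph{channel} is a sequence $J_n=[a_n,b_n]$, where $(a_n)$ is a left wall, $(b_n)$ is a right wall and $a_n\le b_n$.
\end{defn}

In a channel, $h(J_{n+1}\setminus\Theta_{n+1})\subset J_n$. In particular,
\begin{equation}\label{inside}
h(W(t,\bar R))\subset J_n\qquad\text{for every bad }t\in J_{n+1}.
\end{equation}

\begin{lem}\label{wall}
Let $u(x)=\langle x,v\rangle+u_0$ with $|v|=1$, and let $I_n$ be compact intervals with left endpoints $l_n\to\infty$. Assume that $l_n$ is not high, that each high time of $h(I_{n+1})$ belongs to $I_n$, and that $\limsup_n\max_{I_n}\bar u>0$. Then there are a left wall $(a_n)$ and a right wall $(b_n)$ with $a_n,b_n\in I_n$ and $a_n\le b_n$.
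\end{lem}

\begin{proof}
Let $Y$ be the union of $\Omega\cap\{u\le0\}$ and of the set of cluster points of sequences $y_n\in\bigcup_{t\in I_n}S(t)$. It is compact, and $\max_Yu>0$. Let $q$ be a point of $Y$ farthest from $z_0=-\ell v$. For large $\ell$ we have $u(q)>0$. With $z:=2z_0-q$, the function
$$\phi(x):=|x-z|^2-|q-z|^2$$
is negative on $Y\setminus\{q\}$. In particular, $\phi\le-\omega$ on $\Omega\cap\{u\le0\}$ for some $\omega>0$.

Set $\Phi(t):=\max_{S(t)}\phi$ and $\Phi_n:=\max_{I_n}\Phi$, so that $\limsup\Phi_n=0$. We have $\Phi(l_{n+1})\le-\omega$. For $t\in I_{n+1}$, either $h(t)\in I_n$ or $\Phi(h(t))\le-\omega$. The sublevel sets of $\phi$ are balls, so Lemma \ref{convex} yields $\Phi_{n+1}\le\max\{\Phi_n,-\omega\}$. Hence $\Phi_n\ge0$ and $\Phi_n\to0$. Define
$$G_n:=\{t\in I_n:\Phi(t)\ge0\},\qquad a_n:=\min G_n,\qquad b_n:=\max G_n .$$
Since $\phi<0$ on $Y\setminus\{q\}$, we have $\sup_{t\in G_n}\dist(q,S(t))\to0$.

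Let $t\in G_{n+1}$, and choose $i$ with $\phi(x_i(t))\ge0$. We apply Lemma \ref{gap}(b) to the ball $\{\phi\le\Phi_n\}$, for which $w(l_{n+1})\ge\omega$ and $w(t)\le\Phi_n$. First, it gives $\omega\le e^{KA(l_{n+1},t)}\Phi_n$, so $W(t,\lambda\bar R)\subset I_{n+1}$. Second, it gives
$$\psi_0\int_{W(t,\lambda\bar R)}\alpha g_i^2\le e^{K\lambda\bar R}\Phi_n\to0 .$$
So, if $t'\ge t$ and $A(t,t')\le\bar R$, then, uniformly in $t$ and $t'$,
$$L\int_{W(t',\lambda\bar R)}\alpha g_i\le o(1)+LD\bar R=o(1)+\tfrac18\psi_0\lambda\bar R .$$
By \eqref{crit}, $t'$ is not bad.

It remains to show that $h(a_{n+1})\ge a_n$ and $\Theta_{n+1}\subset G_{n+1}$. Let $[s,t]\subset I_{n+1}$ with $s\notin G_{n+1}$ and $t\in G_{n+1}$. Then $h([s,t])$ meets $G_n$. Otherwise $\Phi\circ h$ would have a negative maximum on $[s,t]$, and Lemma \ref{convex} would give $\Phi(t)<0$. Applying this to $[l_{n+1},a_{n+1}]$ gives $h(a_{n+1})\ge a_n$. Now let $t\le b_{n+1}$ with $h(t)>b_n$, and put $s=\max\{t,l_{n+1}\}$. Since $h([s,b_{n+1}])$ does not meet $G_n$, we have $s\in G_{n+1}$. Thus $s\ne l_{n+1}$, and $t=s\in G_{n+1}$.
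\end{proof}

\begin{lem}\label{first}
If there are arbitrarily large bad times, then some channel covers a half-line.
\end{lem}

\begin{proof}
Let $Z$ consist of the points of $\Omega$ at distance at most $\eta/2$ from the set of cluster points of the opinions as $t\to\infty$. All large times are $(Z,\lambda R_1)$-fed. By Lemma \ref{cap}, $\diam Z>\rho$, the function $u=u_p$ is admissible on a half-line $J$, and there are arbitrarily large low times. Also $\limsup_{t\to\infty}\bar u(t)>\eta$, because $B(p,\eta)$ contains a cluster point. So the lanes of $J$ form an increasing sequence $I^1,I^2,\dots$ of compact intervals tending to infinity.

We use Lemma \ref{order} with $J'=J$. For large $m$, the lane $I^m$ has a parent $I^{\pi(m)}$ of greater height, and $\pi(m)<m$ because $h(t)\le t$. The map $\pi$ is strictly increasing, so $m-\pi(m)$ is eventually equal to a constant $k\ge1$. By the same lemma, $I^{m-k}$ is then the only parent of $I^m$. For some $j$, the heights of $I_n:=I^{j+nk}$ do not tend to zero. Lemma \ref{wall} gives walls $(a_n)$ and $(b_n)$, and $[a_n,b_{n+1}]$ is the required channel.
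\end{proof}

\begin{lem}\label{split}
Let $Z\subset\Omega$ be compact with $|p-p'|=\diam Z>\rho$ for some $p,p'\in Z$, and let $R_1\le R\le\bar R/\lambda$. Let $J_n=[a_n,b_n]$ be a channel whose bad times are $(Z,\lambda R)$-fed. Then $J_n$ is the union of finitely many channels $J_n'=[a_n',b_n']$, each with the following property: if $t\in J'_{n+1}$ is bad and is not $(Z\setminus B(p,\eta),R)$-fed, then $[h(t),b_n']$ contains no time that is low for $u_p$.
\end{lem}

\begin{proof}
By Lemma \ref{cap}, $u=u_p$ is admissible on $J_n$.

\emph{Step 1: the ends.} Call the left wall \emph{raised} if $a_n$ is high for infinitely many $n$. Since $d(a_n)\le\delta$, its value $q$ then satisfies $u(q)\ge-\delta$. So $u\ge-2\delta-o(1)$ on $S(a_n)$, and $a_n$ is not low. Call the right wall raised if $\Theta_n$ contains a high time for infinitely many $n$. For the same reason, $\Theta_n$ then contains no low time.

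A lane of $J_n$ is \emph{outer} if the left wall is raised and no low time of $J_n$ precedes the lane, or if the right wall is raised and no low time of $J_n$ follows it. All other lanes are \emph{inner}.

\emph{Step 2: counting.} Let $I$ be an inner lane of $J_{n+1}$. Its left endpoint is not high: if it equals $a_{n+1}$, the left wall is not raised. No high time of $I$ lies in $\Theta_{n+1}$. This is clear if the right wall is not raised. Otherwise $I$ is followed by a low time, which precedes $\Theta_{n+1}$. By continuity $h(I)\subset J_n$, so $I$ has a parent by Lemma \ref{order}.

All parents of $I$ are inner. Indeed, if the left wall is raised, apply \eqref{cause} between $a_{n+1}$ and a low time preceding $I$. This gives a low time of $J_n$ before every parent. If the right wall is raised, apply \eqref{cause} between $\max I$ and a low time following $I$. This gives a low time of $J_n$ after every parent.

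By Lemma \ref{order}, the number of inner lanes of $J_n$ is nonincreasing, and so eventually constant. List them in increasing order as $I^1_n,\dots,I^k_n$. Then $I_n^m$ is the only parent of $I^m_{n+1}$. Call $m$ \emph{lasting} if the heights of $I_n^m$ do not tend to zero. For each lasting $m$, Lemma \ref{wall} gives walls $a_n^m\le b_n^m$ in $I_n^m$. If $m_1<\dots<m_j$ are the lasting indices, we take the channels
$$[a_n,b_n^{m_1}],\quad[a_n^{m_1},b_n^{m_2}],\quad\dots,\quad[a_n^{m_j},b_n].$$
If no index is lasting, we take $J_n$ itself.

\emph{Step 3: the property.} Let $J_n'$ be one of these channels, and let $t$ be as in the statement. For some $s\in W(t,R)$, the set $S(h(s))$ meets $B(p,\eta)$. By \eqref{sum} and \eqref{inside}, $h(s)$ lies in a lane $I$ of $J_n$ of height greater than $\eta$. So $I$ is outer or has a lasting index. By Lemma \ref{cap}(b) and \eqref{inside}, some low time of $J_n'$ precedes $I$.

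If $I$ is outer, it follows that no low time of $J_n$ comes after $I$. If $I$ has a lasting index, then $b_n'\le\max I$ by construction, since $a_n'$ precedes $I$. In both cases $[h(s),b_n']$ contains no low time, and $h(s)\le h(t)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main1}}]
Assume \eqref{div} and \eqref{eps}, and suppose that $d_\infty:=\limsup_{t\to\infty}d(t)>0$. Take $d_*=\min\{D,2d_\infty\}$. Since $\kappa<1/2$, there are arbitrarily large bad times. Call a channel bad if $J_n$ contains a bad time for infinitely many $n$.

Let $r\ge0$ be the least integer for which there are a bad channel $J_n$ and a compact set $Z\subset\Omega$ of rank at most $r$ such that the bad times of $J_n$ are $(Z,\lambda^rR_1)$-fed. By Lemma \ref{first} and the choice $Z=\Omega$, we have $r\le r_0$. Since $Z$ cannot be empty, $r\ge1$. Let $R=\lambda^{r-1}R_1$. By Lemma \ref{cap}, there are $p,p'\in Z$ with $|p-p'|=\diam Z>\rho$.

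Apply Lemma \ref{split} to $J_n$ and $p$, and select a bad channel $J_n'$ among those obtained. Apply it again to $J_n'$ and $p'$, and select a bad channel $J_n''=[a_n'',b_n'']$. Let $q$ be a value of the wall $(b_n'')$.

The set $Z\setminus B(p,\eta)$ has rank at most $r-1$. By the minimality of $r$, for infinitely many $n$ there is a bad time $t\in J''_{n+1}$ that is not $(Z\setminus B(p,\eta),R)$-fed. By \eqref{inside}, $h(t)\le b_n''\le b_n'$. So $b_n''$ is not low for $u_p$ for these $n$, and hence $u_p(q)\ge-3\delta$. In the same way, $u_{p'}(q)\ge-3\delta$. This contradicts \eqref{sum}, and consensus follows.

For the converse, \eqref{abs} gives $\frac{d}{dt}|x_j-x_i|\ge-\Lambda\alpha\,(|x_j-x_i|+\varepsilon D)$. Therefore
\begin{equation}\label{lower}
d(t)\ge e^{-\Lambda A(0,t)}d(0)-\varepsilon D .
\end{equation}
If $\alpha$ is integrable and $d(0)=D$, the right-hand side stays above a positive constant for large $N$.
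\end{proof}

The threshold $N_0$ cannot be chosen independently of $\psi$.

\begin{prop}\label{smallN}
Let $d=1$ and $\tau\equiv1$. For each $N\ge2$, there are a smooth bounded $\psi\ge1$, a smooth weight satisfying \eqref{div}, and a solution of \eqref{model} with values in $[0,1]$ that does not converge to consensus.
\end{prop}

\begin{proof}
Let $\omega=1/(100N)$ and $\psi(x,y)=\chi(y)$, where $\chi\ge1$ is smooth, $\chi(\frac12)=1/\omega$, and $\chi=1$ outside $(\frac12-\omega,\frac12+\omega)$. Divide the agents into two nonempty groups. The members of a group have the same history, and hence always the same opinion.

Call the period $[n-1,n]$ \emph{prepared} if there are open intervals $U_1<U_2<U_3$ in $(0,1)$ such that the opinions are constant on each $n-1+U_j$, and:
\begin{itemize}
\item on the first interval they lie in $[0,\omega)$, and on the third in $(1-\omega,1]$;
\item on the second, one group is at $\frac12$ and the other lies in $[0,\frac12-\omega]$.
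\end{itemize}
We choose a prepared initial history in $[0,1]$. Given a prepared period, we define $\alpha$ on $[n,n+1]$ as a sum of four smooth bumps with disjoint supports.

The first bump lies in $n+U_1$. Its integral is so large that all opinions enter $[0,\omega)$.

The second lies in $n+U_2$ and has integral $\omega$. Let $k$ be the size of the group that was at $\frac12$. In the variable $\theta=\omega^{-1}\int\alpha\in[0,1]$, each opinion satisfies $|dx/d\theta-a(\frac12-x)|\le\omega$. Here $a=\frac{k-1}{N-1}$ for that group and $a=\frac k{N-1}$ for the other. At the end of the bump, $|x-\frac12(1-e^{-a})|\le2\omega$. So both groups are below $\frac12$, and their distance is at least $\frac1{2eN}-4\omega\ge14\omega$.

The last two bumps lie in $n+U_3$. There $\dot x=\alpha(b-x)$, with a constant $b\in(1-\omega,1]$ for each group. The third bump brings the leading group exactly to $\frac12$. Its integral is at most $1$, so the distance remains at least $14\omega/e-\omega>\omega$. The fourth bump brings all opinions into $(1-\omega,1]$.

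The pauses after the first, third and fourth bumps show that $[n,n+1]$ is prepared. By induction, each period contains a time with $d(t)\ge\omega$ and contributes at least $\omega$ to the integral of $\alpha$.
\end{proof}

\begin{oss}\label{osc}
For any $\psi$ and $N$, large bumps in $n+U_1$ and $n+U_3$ alone make every opinion visit both $[0,\omega)$ and $(1-\omega,1]$ in each period. Thus, in Theorem \ref{main1}, the agents may come to agree on an opinion that oscillates forever.
\end{oss}

\section{The Hegselmann-Krause model with constant time delay: the optimal rate}

We now take the delay and the weight as in \cite{CP}. The delay $\tau\ge0$ is constant, $0\le\alpha\le1$, and
\begin{itemize}
\item[(WF)] there are $T,\bar\alpha>0$ and times $0=t_0<t_1<\dots$ tending to infinity such that $t_n-t_{n-1}\le T$ and $A(t_{n-1},t_n)\ge\bar\alpha$ for all $n\ge1$.
\end{itemize}
Let $D_0$ be the diameter of the set of all opinions held during $[-\tau,0]$.

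\begin{thm}\label{main2}
Let the delay be constant, and let $0\le\alpha\le1$ satisfy {\rm(WF)}. There are positive constants $N_1$, $C$, $c$, depending only on $\psi$, $M$, $T$, $\bar\alpha$, such that for all $N>N_1$ and $\tau\ge0$, every solution of \eqref{model}, \eqref{init} satisfies
\begin{equation}\label{rate}
d(t)\le D_0\,e^{-\gamma(t-C(1+\tau))}\quad\forall t\ge0,\qquad\gamma:=\min\Big\{c,\frac1\tau\ln\frac N{N_1}\Big\}.
\end{equation}
For $\tau=0$ we read $\gamma=c$.
\end{thm}

\subsection{Proof of Theorem \ref{main2}}

We keep the notation of Section 2, assume \eqref{eps}, and take $d_*=D$. So $t$ is bad exactly when $d(t)>\delta$. Constants may now depend on $\psi,M,T,\bar\alpha$, but not on $\tau$ or $N$. By (WF),
\begin{equation}\label{PE}
\bar\alpha\Big(\frac{t-s}T-2\Big)\le A(s,t)\le t-s .
\end{equation}
In particular, the length of $W(t,\bar R)$ is at most a constant $C_1$. For an integer $m\ge1$, set
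$$Q(t,m):=\{t-n\tau+s:\ n=1,\dots,m,\ |s|\le m\}.$$
Each lemma below involves only times that differ from $t$ by a bounded number of delays plus a bounded amount. It is stated for $t\ge C(1+\tau)$, with $C$ so large that all these times are positive.

The number of lanes in one delay interval is not bounded uniformly in $\tau$. We therefore replace the count of Section 2 by a weighted sum of heights. Given $t$ and $m$, we call $[t-n\tau-m^2,t-n\tau+m^2]$ \emph{row} $n$, and we call $s$ the \emph{phase} of its point $t-n\tau+s$. Rows may overlap; they are distinguished by their index. A lane of a row is \emph{central} if $\bar u\ge\eta$ at one of its points with phase in $[-m,m]$.

\begin{lem}\label{sparse}
Let $\ell,\beta>0$. The following holds for all sufficiently large $m$. If $u\le2D$ on $\Omega$ and $u$ is admissible on $Q(t,m^2)$, then:
\begin{itemize}
\item[(a)] row $1$ has at most $\beta m$ central lanes;
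\item[(b)] at most $\beta m$ of the rows $1,\dots,m$ have a central lane of length at most $\ell$.
\end{itemize}
\end{lem}

\begin{proof}
We identify the points of a row with their phases, and write $\bar u_n(s):=\bar u(t-n\tau+s)$. For a lane $I$ of row $n$, let
$$\mathcal E(I):=\max_{s\in I}e^{-|s|/m}\bar u_n(s).$$
Let $E_n$ be the sum of $\mathcal E(I)$ over all lanes of row $n$, and $E_n^\ell$ the sum over those of length at most $\ell$. A row has at most $Cm^2$ lanes, and they are disjoint. Hence, for $\ell\le m$,
\begin{equation}\label{long}
E_n\le Cm^2,\qquad E_n-E_n^\ell\le2D\Big(1+2\sum_{j\ge0}e^{-j\ell/m}\Big)\le\frac{10Dm}\ell .
\end{equation}

Let $I$ be a lane of row $n<2m$, with left endpoint $l$. Let $\mathcal E(I)$ be attained at phase $s$ by agent $i$. We apply $u$ to \eqref{duh} on $[l,s]$ and multiply by $e^{-|s|/m}$. By \eqref{PE}, there is $c_0>0$ such that $e^{-\int_\sigma^sk_i}\le Ce^{-c_0(s-\sigma)}$. Take $m\ge2/c_0$.

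The first term is nonpositive unless $l=-m^2$. In that case it is at most $Ce^{-|s|/m-(s-l)/m}\le Ce^{-m}$. In the integral term, $u(y_i(\sigma))\le\bar u_{n+1}(\sigma)$. This is positive only if $\sigma$ belongs to a parent $I'$ of $I$ in row $n+1$, and then
$$e^{-|s|/m}\bar u_{n+1}(\sigma)\le e^{(s-\sigma)/m}\mathcal E(I').$$
Moreover $\int_{I'\cap[l,s]}P\le1-e^{-K|I'|}$, and by Fubini's theorem
$$\int_l^sP(\sigma)\big(e^{(s-\sigma)/m}-1\big)\,d\sigma\le\frac Cm\int_0^\infty e^{\theta/m-c_0\theta}\,d\theta\le\frac Cm .$$
So the integral term is at most $\sum_{I'}(1-e^{-K|I'|}+C/m)\,\mathcal E(I')$, where the sum runs over the parents of $I$. By Lemma \ref{order}, different lanes have no parent in common. Thus, for every $\ell>0$ and $1\le n<2m$,
\begin{equation}\label{rec}
E_n\le\Big(1+\frac Cm\Big)E_{n+1}-e^{-K\ell}E^\ell_{n+1}+Ce^{-m},
\end{equation}
with $C$ independent of $\ell$.

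Fix $\ell'>0$ and put $\theta=e^{-K\ell'}$. For large $m$, \eqref{long} and \eqref{rec} with $\ell'$ in place of $\ell$ give
$$E_n\le(1-\theta/2)E_{n+1}+11\theta Dm/\ell'.$$
Iterating from row $2m$, we find for large $m$ that
$$E_n\le(1-\theta/2)^mCm^2+22Dm/\ell'\le23Dm/\ell',\qquad 1\le n\le m.$$
Summing \eqref{rec} over $1\le n<m$ now yields $\sum_{n=2}^mE_n^\ell\le Ce^{K\ell}m/\ell'$ for large $m$. Each central lane has $\mathcal E(I)\ge\eta/e$. Both claims follow by choosing first $\ell'$ and then $m$ large.
\end{proof}

\begin{lem}\label{base}
There are an integer $\bar m$ and a constant $C_2$ such that, if $Q(t,\bar m^2)$ contains no bad time, then
\begin{equation}\label{contr}
d(t)\le\frac\kappa2\,d(t-\bar m)+C_2\,\varepsilon\max_{s\in[t-\bar m,t]}d(s-\tau).
\end{equation}
\end{lem}

\begin{proof}
Suppose that $Q(t,m^2)$ contains no bad time. Consider the functions $u(x)=\pm x^{(k)}-j\delta$, where $x^{(k)}$ is a coordinate of $x$, $j\in\mathbb Z$ and $|j\delta|\le M$. Their number $\Gamma$ is a constant, and they are all admissible on $Q(t,m^2)$.

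Fix an agent $i$. Cut $[t-\tau-m,t-\tau]$ into consecutive pieces, ending a piece as soon as some coordinate of $x_i$ has changed by $6\delta$ since the piece began. The union of the sets $S(s)$ over one piece has diameter at most $12\sqrt d\,\delta+2\delta\le\rho$.

For each completed piece, one of our functions satisfies $u(x_i)\in[\delta,2\delta)$ at the end and $u(x_i)<-4\delta$ at the beginning. So the piece starts at a low time and ends in a central lane of row $1$. Different pieces with the same $u$ end in different lanes. By Lemma \ref{sparse}(a), for any $\beta>0$ and large $m$ there are at most $\Gamma\beta m+1$ pieces. With $R=A(t-m,t)$, Lemma \ref{gap}(a) gives
$$L\int_{t-m}^t\alpha g_i\le\frac{\psi_0}2R+(\Gamma\beta m+1)\frac{LD}{\psi_0}.$$
By \eqref{PE}, we can choose $\beta$ small and then $m=\bar m$ large so that $R\ge R_0$ and the right-hand side is at most $\frac34\psi_0R$. Lemma \ref{sync} gives \eqref{contr} with $C_2=2\Lambda\bar me^{LD\bar m}$.
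\end{proof}

We choose $N_1\ge\max\{N_0,8C_2\}$ so that $C_2\varepsilon\le\kappa/2$ for $N>N_1$. Then \eqref{contr} implies that $t$ is not bad.

\begin{lem}\label{peel}
For $r=0,\dots,r_0$ there is an integer $m_r$ with the following property. If $Z\subset\Omega$ is compact of rank at most $r$, and all bad times of $Q(t,m_r)$ are $(Z,\lambda^rR_1)$-fed, then $t$ is not bad.
\end{lem}

\begin{proof}
For $r=0$ the set $Z$ is empty, and $m_0=\bar m^2$ works by Lemma \ref{base}. Let $r\ge1$, $k=m_{r-1}$ and $R=\lambda^{r-1}R_1$. By \eqref{PE}, there is $C_3$ such that $De^{-\psi_0A(s,s+C_3)}\le\delta/k$ for all $s\ge0$. Set
$$\ell:=2k+C_1+kC_3,\qquad\beta:=\frac1{8m_0(k+1)} .$$
Take $m\ge2(m_0+k+1+C_1)$ for which Lemma \ref{sparse} holds, and let $m_r:=m^2$.

Suppose that the hypothesis holds and $t$ is bad. By the case $r=0$, for each bad time $t'$ the set $Q(t',m_0)$ contains a bad time. Iterating from $t$, we find $\lfloor m/(2m_0)\rfloor>m/(4m_0)$ bad times $t-n\tau+s$ with $|s|\le m/2$ and distinct indices $1\le n\le m/2$. By Lemma \ref{cap}, $\diam Z>\rho$, and $u_p$ and $u_{p'}$ are admissible on $Q(t,m^2)$.

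Call a row exceptional if it has a central lane of length at most $\ell$ for $u_p$ or for $u_{p'}$. At most $2\beta m$ of the rows $1,\dots,m$ are exceptional, and $2\beta m(k+1)=m/(4m_0)$. So for one of our bad times, say $t^*=t-n^*\tau+s^*$, none of the rows $n^*+1,\dots,n^*+k+1$ is exceptional.

By the induction hypothesis, $Q(t^*,k)$ contains a bad time that is not $(Z\setminus B(p,\eta),R)$-fed. Write it as $t-n\tau+s$, with $n^*<n\le n^*+k$ and $|s-s^*|\le k$. This time is $(Z,\lambda R)$-fed. By \eqref{sum} and Lemma \ref{cap}(b), row $n+1$ has phases $s-C_1\le s_1<s_2\le s$ such that $s_1$ is low for $u_p$ and $\bar u_p>\eta$ at $s_2$. The lane containing $s_2$ is central, so it is longer than $\ell$. It begins between $s_1$ and $s_2$, and hence contains all phases in
$$\Sigma:=[s^*+k,\ s^*+k+kC_3].$$
Thus all opinions satisfy $u_p\ge-3\delta$ on $\Sigma$ in row $n+1$. Similarly, they satisfy $u_{p'}\ge-3\delta$ on $\Sigma$ in some row $n'+1$ with $n^*<n'\le n^*+k$. By symmetry we may assume $n\ge n'$.

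By Lemma \ref{convex}, if all opinions satisfy $u_p\ge a$ on the phases $[\sigma,\sigma']$ of row $j+1$, then they satisfy $u_p\ge a-\delta/k$ on the phases $[\sigma+C_3,\sigma']$ of row $j$. We use this $n-n'<k$ times. At the phase $\max\Sigma$ of row $n'+1$ we obtain both $u_p\ge-4\delta$ and $u_{p'}\ge-3\delta$. This contradicts \eqref{sum}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main2}}]
Lemma \ref{peel} with $r=r_0$ and $Z=\Omega$ shows that no time after $C(1+\tau)$ is bad. After enlarging $C$, \eqref{contr} therefore holds for all $t\ge\bar t:=C(1+\tau)$.

Let $c=(\ln2)/\bar m$ and $f(t):=d(t)e^{\gamma(t-\bar t)}$. By Lemma \ref{convex}, $f\le D_0$ on $[0,\bar t]$. We have $e^{\gamma\bar m}\le2$, $e^{\gamma\tau}\le N/N_1$ and $\varepsilon\le2/N$. So for $t\ge\bar t$, \eqref{contr} gives
$$f(t)\le\Big(\kappa+\frac{4C_2}{N_1}\Big)\max_{[0,t]}f .$$
The factor is less than $1$. Hence a positive maximum of $f$ on an interval $[0,t']$ is attained in $[0,\bar t]$. Thus $f\le D_0$, which is \eqref{rate}.
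\end{proof}

\begin{oss}
The order of $\gamma$ is optimal in both $N$ and $\tau$. Take $d=1$, $\psi\equiv\alpha\equiv1$, $\tau\ge1$ and $N\ge3$. Then $x_1=-x_2=\operatorname{Re}e^{\zeta t}$, $x_3=\dots=x_N=0$ is a solution whenever
$$(N-1)(\zeta+1)=-e^{-\zeta\tau}.$$
All roots have negative real part. With $\xi=(\zeta+1)\tau$, the equation becomes $\xi e^\xi=-\tau e^\tau/(N-1)$. The principal branch of the Lambert function gives a root with $\operatorname{Re}\xi\ge-1$ and $|\operatorname{Im}\xi|<\pi$. For this root $|\zeta+1|\le1+\pi$. So the solution decays at a rate $-\operatorname{Re}\zeta\le\min\{2,\tau^{-1}\ln(5N)\}$.
\end{oss}

\section{The continuum model}

The mean-field equation associated with \eqref{model} is
\begin{equation}\label{pde}
\partial_t\mu_t+\operatorname{div}(F_t\mu_t)=0,\qquad F_t(x)=\alpha(t)\int_{\R^d}\psi(x,y)(y-x)\,d\mu_{h(t)}(y),\qquad t>0.
\end{equation}
The initial data are probability measures $\mu_s$, $s\in[h(0),0]$, supported in $\{|x|\le M\}$. Let $D_0$ be the diameter of the union of their supports, and let $d_X(\mu):=\diam(\supp\mu)$.

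\begin{defn}
A \emph{solution} of \eqref{pde} is a $d_1$-continuous curve of probability measures that extends the initial data, has uniformly bounded supports on bounded time intervals, and satisfies \eqref{pde} in the sense of distributions.
\end{defn}

\begin{thm}\label{main3}
Let $\psi$ be positive, bounded and locally Lipschitz, and let $\mu_t$ be a solution of \eqref{pde}.
\begin{itemize}
\item[(i)] Let $\alpha\ge0$ be locally integrable, let the delay satisfy {\rm(OP)}, and let $d_X(\mu_0)>0$. Then
$$\lim_{t\to\infty}d_X(\mu_t)=0\quad\Longleftrightarrow\quad\int_0^\infty\alpha(t)\,dt=\infty .$$
\item[(ii)] Let the delay be constant, and let $0\le\alpha\le1$ satisfy {\rm(WF)}. Then
$$d_X(\mu_t)\le D_0\,e^{-c(t-C(1+\tau))}\qquad\forall t\ge0,$$
where $c,C>0$ depend only on $\psi$, $M$, $T$, $\bar\alpha$.
\end{itemize}
\end{thm}

\begin{proof}
We use the representation formula of \cite[Proposition 8.1.8]{AGS}. It applies to a narrowly continuous curve of probability measures solving a continuity equation, provided that $\int|F_t|\,d\mu_t$, and the supremum and Lipschitz constant of $F_t$ on each compact set, are locally integrable in $t$. It states that $\mu_t$ is the push-forward of $\mu_0$ by the flow $X_t$ of $F_t$. These assumptions hold here. The flow is globally defined, because $F_t$ grows at most linearly.

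Label the agents by the points $i\in\supp\mu_0$, and set $x_i(t)=X_t(i)$. Then $S(t)=\supp\mu_t$ is compact, and \eqref{abs} holds with $\nu_t^i=\mu_{h(t)}$ and $\varepsilon=0$. The proof of Theorem \ref{main1} gives the sufficiency in (i), and \eqref{lower} gives the necessity. In the proof of Theorem \ref{main2}, the last term of \eqref{contr} vanishes. So we may take $\gamma=c$, which proves (ii).
\end{proof}

\begin{oss}
If $d_X(\mu_0)=0$, then $d_X(\mu_t)=0$ for all $t\ge0$. Applied to empirical measures, Theorem \ref{main3} covers, for every $N$, the variant of \eqref{model} in which $\frac1{N-1}\sum_{j\ne i}$ is replaced by $\frac1N\sum_{j=1}^N$. The failure in Proposition \ref{smallN} thus occurs only because each agent ignores its own past opinion.
\end{oss}

\begin{oss}
A waiting time of order $\tau$ is unavoidable. Take $d=1$, $\alpha\equiv1$ and $\psi(x,y)=(1+|x-y|^2)^{-1}$, with a constant history made of two equal atoms at $\pm3$. For $t\le\tau$ we have $F_t(2)=-F_t(-2)=\frac12(\frac12-\frac5{26})>0$. Hence $d_X(\mu_t)\ge4$ on $[0,\tau]$.
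\end{oss}

Finally, we show that the monotonicity in (OP) cannot be omitted.

\begin{prop}\label{reorder}
Let $d=1$ and $\psi(x,y)=(1+|x-y|^2)^{-1}$. There are a continuous weight $0\le\alpha\le1$ satisfying \eqref{div}, a continuous function $h$ with $-1\le h(t)\le t$ and $h(t)\to\infty$, and a solution of \eqref{pde} with initial data on $[-1,0]$, such that $\limsup_{t\to\infty}d_X(\mu_t)\ge1$.
\end{prop}

\begin{proof}
The solution consists of two equal atoms $x_1<x_2$ in $[-3,3]$. They follow the same Lipschitz field, so they never meet. We proceed in stages. At the start of a stage, we have two past times $s^+$ and $s^-$ at which both atoms were in $(\frac52,3]$ and in $[-3,-\frac52)$, respectively. For the first stage, the initial data provide them.

A \emph{push} to the right or to the left is a bump of $\alpha$ during which $h\equiv s^+$ or $h\equiv s^-$, respectively. Pushes are separated by pauses of length $1$, in which $\alpha=0$ and $h$ moves linearly to its next value.

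A stage begins with a long push to the right and a long push to the left. By Lemma \ref{convex}, these provide the times $s^\pm$ for the next stage. Then we push $x_1$ to $-1$, and move it back and forth between $-1$ and $0$ until $x_2-x_1$ has reached $1$.

This takes finitely many pushes. Indeed, as long as $x_2-x_1<1$, both atoms are in $[-1,1]$. For $|x|\le1$ and $\frac52\le|y|\le3$,
$$\frac{\partial}{\partial x}\,\frac{y-x}{1+|y-x|^2}=\frac{|y-x|^2-1}{(1+|y-x|^2)^2}\ge\frac1{20}.$$
Since $|F_t|\le\alpha/2$, each trip uses a bump of integral at least $2$. It therefore multiplies $x_2-x_1$ by at least $e^{1/10}$.

So every stage contains a time with $d_X(\mu_t)\ge1$, and \eqref{div} holds. The pushes of a stage use only times from the preceding stage, so $h(t)\to\infty$.
\end{proof}

\end{document}
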